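\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\pr}{\textnormal{pr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The $\log\log$ Threshold for List Recovery of a Small Community in an Arbitrary Background, with Application to Logistic Regression Augmented Blockmodels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When few genes are related to a disease, one would like to find them without modelling the links among the other genes. Zhao, Pan and Du proposed a blockmodel in which relevance follows a logistic regression and the background is unspecified. We study how much signal this model requires with one community, known parameters and diverging degrees. The community holds a fraction $\alpha$ of the $n$ nodes and has link probabilities $a/n$ inside and $b/n$ to the outside. The background may depend on these links and may contain copies of the community, so we ask for a list of candidates whose length does not grow with $n$. For constant relevance probabilities, the threshold for $(a-b)^2/b$ is $(1+o(1))\alpha^{-2}\log\log(1/\alpha)$ as $n\to\infty$ and then $\alpha\to0$. Above it, an exhaustive search lists a nearly correct set. Below it, no bounded list does better than chance, even given a bounded number of verified members. The best earlier sufficient condition, obtained with shorter lists, has $\log$ in place of $\log\log$. With covariates whose relevance probabilities are $O(\alpha)$, our bounds match up to a constant factor, which is less than two for a uniformly spaced covariate.
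\end{abstract}

\section{Introduction}

Most guarantees for community detection require a model for the entire network. In genomic studies only a small part of the network is of interest, and the remaining genes have rich structure of their own. Zhao, Pan and Du (2018) therefore let a logistic regression decide which nodes are relevant, impose a blockmodel on the links that touch relevant nodes, and leave the links inside the background unspecified. Their consistency theorem covers one community and a homogeneous background, with a diverging signal-to-noise ratio and informative initial labels. The unspecified background is examined by simulation.

Our study asks how weak a signal any method can tolerate in this model. Let $\alpha$ be the fraction of relevant nodes and $s=(a-b)^2/b$ the signal-to-noise ratio. With a homogeneous background, $s$ of order $\alpha^{-1}\log(1/\alpha)$ suffices (Hajek, Wu and Xu, 2017). An unspecified background can imitate the community, so a single answer cannot be expected. We allow a list of any length that is bounded in $n$. A bounded number of verified disease genes can then select from the list.

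For diverging degrees, known parameters and constant relevance probabilities, we show that the threshold is asymptotic to
\[
\alpha^{-2}\log\log(1/\alpha)\qquad(\alpha\to0).
\]
The upper bound comes from an exhaustive search, which tests the distribution of block sums as well as their means. The lower bound comes from a background that contains arbitrarily many overlapping decoys and depends on the links of the relevant nodes. Both bounds allow covariates. When all relevance probabilities are $O(\alpha)$, the logistic regression changes the threshold by at most a constant factor, which we bound from both sides.

Arbitrary backgrounds have been studied without covariates as semi-random models (Feige and Kilian, 2001). Charikar, Steinhardt and Valiant (2017) treated lists and verified samples, and gave an efficient method for $s\gg\alpha^{-3}\log(1/\alpha)$. The closest work is Steinhardt, Charikar and Valiant (2018). They showed that $s\gg\alpha^{-2}\log(1/\alpha)$ suffices with $O(1/\alpha)$ candidates, and conjectured that their bound is tight. Our upper bound shows that it is not tight for lists of bounded length. Our lists are much longer than theirs, so we do not decide the conjecture for $O(1/\alpha)$ candidates. Steinhardt (2017) proved a lower bound for planted cliques by hiding overlapping decoys, an idea that we borrow. He conjectured that the threshold for dense subgraphs is the Kesten--Stigum scale, here $\alpha^{-2}$, up to logarithms. In our regime the lower bound confirms this scale and exceeds it by an unbounded factor. An iterated logarithm also occurs in the rate of Chhor and Knight (2025) for detecting a community in a bipartite Erd\H os--R\'enyi graph. Detecting one of our decoys is a problem of that kind. The task in the upper bound is to show that no other background hides its decoys substantially better.

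\section{Methods}\label{sec:model}

Let $A$ be the adjacency matrix of an undirected network on $[n]=\{1,\dots,n\}$, and let $x_i$ be the nonrandom covariates of node $i$. We use the robust model of Zhao, Pan and Du (2018) with one community.
\begin{enumerate}
\item Each node $i$ independently joins the community $S$ with probability $p_i=e^{x_i\beta}/(1+e^{x_i\beta})$.
\item Given $S$, the pairs that touch $S$ are linked independently. The probability is $a/n$ if both ends are in $S$ and $b/n$ otherwise. Write $A_S$ for these entries of $A$.
\item The other entries are drawn from an arbitrary conditional distribution given the covariates, $S$ and $A_S$. A sequence of such distributions, indexed by $n$, is called a \emph{background}.
\end{enumerate}
The dependence allowed in Step 3 is the usual one in semi-random models, and our lower bound uses it.

Throughout, $s,\alpha,\kappa>0$ and $\pi<1$ are constants such that, as $n\to\infty$,
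\begin{equation}\label{regime}
\begin{gathered}
b\to\infty,\qquad b/n\to0,\qquad a=b+\sqrt{sb},\\
\frac1n\sum_ip_i\to\alpha,\qquad \frac1n\sum_ip_i^2\to\kappa,\qquad \max_ip_i\le\pi .
\end{gathered}
\end{equation}
Thus $\alpha^2\le\kappa\le\alpha\pi$. All parameters are known, and procedures may be randomized. \emph{Verified nodes} are independent uniform draws from $S$, made after $A$ is generated.

For vectors indexed by nodes, products are entrywise, $\ip fg=n^{-1}\sum_if(i)g(i)$ and $\|f\|^2=\ip ff$. We write $1_U$ for the indicator of a set, and
\[
\nu(U)=|U|/n,\qquad \ell=\log(1/\alpha),\qquad h(x)=x\log(e/x).
\]
There are at most $e^{nh(x)}$ sets with $\nu(U)\le x$.

\section{Estimating Procedures}\label{sec:alg}

As in Amini et al.\ (2013), we compress each row of $A$ into block sums. For a vector $g$ with $g(v)=0$ and a candidate set $S$, define the sum and its residual by
\[
Y_v(g)=b^{-1/2}\sum_u(A_{uv}-b/n)g(u),\qquad
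R^S_v(g)=Y_v(g)-\sqrt s\,1_S(v)\ip{1_S}{g}.
\]
For disjoint $U$ and $V$,
\begin{equation}\label{sym}
\sum_{v\in V}R_v^S(1_U)=\sum_{u\in U}R_u^S(1_V).
\end{equation}

Put $m=\lceil\alpha^{-10}\rceil$ and $\eta=m^{-10}$. For $z\in\mathbb R^m$, let $w(z)$ be the minimum of $1$ and the quadratic Wasserstein distance between $N(0,1)$ and the empirical distribution of the entries of $z$. A system of vectors is \emph{regular} if its Gram matrix is within $1/m$ of the identity in operator norm.

For $H\subset[n]$ and $q\in\{0,\eta,2\eta,\dots,1\}^n$, put
\[
\sigma^2=\ip{1_H}{q^2(1-q)},\qquad \tau^2=\ip{1_H}{q^2(1-q)^2},\qquad \xi_U=1_H(1_U-q).
\]
We call $(H,q)$ a \emph{frame} if $\tau\ge\alpha/2$. A candidate $S$ is \emph{plausible} if it satisfies four conditions.
\begin{itemize}
\item[(P1)] $\nu(S)\le2\alpha$ and $\ip{1_S}{p}\ge\kappa-\eta$.
\item[(P2)] For all disjoint $U\subset S$ and $V\subset[n]$ with $x=\nu(U)>0$ and $y=\nu(V)>0$,
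\[
\Big|\frac1n\sum_{v\in V}R^S_v(1_U)\Big|\le2\sqrt{xy\{h(x)+h(y)\}}+\eta .
\]
\item[(P3)] For every frame and all $U_1,\dots,U_m$ such that $\nu(U_l\cap S\cap H)\le2\kappa$ and the vectors $g_l=1_S\xi_{U_l}/\sigma$ are regular,
\[
\frac1n\sum_{v\notin H}w\big(R^S_v(g_1),\dots,R^S_v(g_m)\big)^2\le17h(2\kappa).
\]
\item[(P4)] For every frame and all $U_1,\dots,U_m,U'_1,\dots,U'_m$ such that the $m^2$ vectors $g_{jl}=\xi_{U_j}\xi_{U'_l}/\tau$ are regular,
\[
\frac1{nm}\sum_{v\in S\setminus H}\sum_{l=1}^m w\big(R^S_v(g_{1l}),\dots,R^S_v(g_{ml})\big)^2\le\alpha^4 .
\]
\end{itemize}

\textbf{Algorithm 1:} (List recovery when $s\ge s_0=(1+\epsilon)\kappa^{-1}\log\ell$)
\begin{itemize}
\item Independently for each pair, keep its entry with probability $\sqrt{s_0/s}$, and otherwise redraw it as Bernoulli$(b/n)$. The result follows the same model with $s=s_0$, and this value is used from now on.
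\item Find all plausible sets by exhaustive search.
\item Return a maximal family of plausible sets in which distinct members satisfy $\nu(S'\cap S'')<\alpha^2\ell$.
\end{itemize}

The idea is as follows. Among many candidates, two typically share at least about $\kappa n$ nodes. For a member of the second candidate, the standardized sum over this overlap is shifted by about $\sqrt{\kappa s}$. From the viewpoint of the first candidate, these shifts produce a squared departure from normality of roughly $\kappa e^{\kappa s}$, whereas (P3) permits only $O(\kappa\ell)$. This explains the threshold $\kappa s\approx\log\ell$. A background could try to conceal the shifts by making the other sums less dispersed. Condition (P4) prevents this, because $2m$ sets carry too little information to distort $m^2$ orthogonal directions.

\section{Decoy Communities in the Background}\label{sec:decoy}

We first define a distribution $P$ under which the community $S_0=S$ and $K$ decoys are exchangeable.
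\begin{enumerate}
\item Each node $i$ independently joins a set $T$ with probability $p_i/\pi$. Let $N=|T|$.
\item Each node of $T$ joins each of $S_0,\dots,S_K$ independently with probability $\pi$. For $u\in T$, put $\phi_{uj}=\{1_{S_j}(u)-\pi\}/\sqrt{\pi(1-\pi)}$.
\item Links are conditionally independent. Their probability is
\[
P_{uv}=\frac bn+\frac{\pi(a-b)}n\Big(1+\sum_{j=0}^K\phi_{uj}\phi_{vj}\Big)
\]
for $u,v\in T$, and $b/n$ for other pairs.
\end{enumerate}
For fixed $K$, all these probabilities are $(1+o(1))b/n$. Let $\mathcal T$ be the event that $N\ge\alpha n/(2\pi)$ and that each of the $2^{K+1}$ membership patterns has a frequency in $T$ within $n^{-1/3}$ of its probability.

On pairs that touch $S$, deleting the terms $j\ge1$ from $P_{uv}$ gives exactly the probabilities of Section \ref{sec:model}. The decoys still leave a trace in the short cycles, which grows with $K$. We remove it by reweighting. Put $\lambda=\alpha\pi s$, $t_r=K\lambda^{r/2}$ and
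\[
\chi^*_e=\frac{A_e-P_e}{\sqrt{P_e(1-P_e)}},\qquad
C_r=N^{-r/2}\sum_{c}\prod_{e\in c}\chi^*_e ,
\]
where $c$ runs over the cycles of length $r$ in the complete graph on $T$. For constants $J$ and $M$, define a finite measure by
\[
d\tilde P=1_{\mathcal T}\Psi(C)\,dP,\qquad
\Psi(C)=\min\Big[M,\ \exp\Big\{-\sum_{r=3}^J\Big(t_rC_r+\frac{t_r^2}{4r}\Big)\Big\}\Big].
\]
It is invariant under permutations of $S_0,\dots,S_K$ with $A$ held fixed.

The \emph{decoy background} works as follows. Given $(S,A_S)$ from Section \ref{sec:model}, it draws $T$ from $P(\cdot\mid S)$. Let $Q$ be the resulting law of $\omega=(T,S,A_S)$, and let $\tilde\Lambda$ be the density with respect to $Q$ of the $\omega$-marginal of $\tilde P$. The background then draws the remaining entries of $A$ from $\tilde P(\cdot\mid\omega)$, or sets them to zero if $\tilde\Lambda(\omega)=0$.

\section{Asymptotic Properties}

Both theorems assume \eqref{regime}.

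\begin{thm}[Recovery]\label{upper}
For $0<\epsilon\le1$ and $B\ge1$ there is $\alpha_0>0$ with the following property. Assume $\alpha\le\alpha_0$, $\pi\le B\alpha$ and
\[
\kappa s\ge(1+\epsilon)\log\log(1/\alpha).
\]
For large $n$, Algorithm 1 returns at most $\exp(\alpha^{-201})$ sets. With probability tending to one, uniformly over backgrounds, one of them satisfies
\[
|\hat S\triangle S|\le2\alpha^2\log(1/\alpha)\,n .
\]
Given $\lceil16\alpha^{-201}\rceil$ verified nodes, such a set can be selected with probability at least $1-\exp(-\alpha^{-201})-o(1)$.
\end{thm}

\begin{thm}[Impossibility]\label{lower}
Assume
\begin{equation}\label{low}
\alpha\pi s<(1-\pi)\log\Big(1+\frac12\log\frac1\pi\Big).
\end{equation}
There is a background such that, for all fixed $L$, $k$ and $\delta>0$, every procedure that uses $k$ verified nodes and returns $\hat S_1,\dots,\hat S_L$ satisfies
\[
\pr\big(|\hat S_i\cap S|>\pi|\hat S_i|+\delta n\ \text{ for some } i\big)\to0 .
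\]
\end{thm}

Theorem \ref{lower} does not require small $\alpha$. When $p_i=\alpha=\pi$ for all $i$, it says that no listed set does better than a random guess, up to $o(n)$ nodes.

Let $s^*$ be the infimum of those $s$ for which some procedure with a bounded list, under every background, lists a set with $|\hat S\triangle S|\le|S|/2$ with probability tending to one. Such a set has $|\hat S\cap S|-\pi|\hat S|\ge(1-3\pi)|S|/2$. Hence, as $\alpha\to0$ with $\pi/\alpha$ bounded, the theorems give
\begin{equation}\label{sandwich}
(1-o(1))\frac{\log\log(1/\alpha)}{\alpha\pi}\le s^*\le(1+o(1))\frac{\log\log(1/\alpha)}{\kappa}.
\end{equation}
The two sides agree for constant relevance probabilities.

Zhao, Pan and Du (2018) analyse the design $\operatorname{logit}p_i=\beta_0+\beta_1i/n$. For fixed $\beta_1>0$ and $\beta_0\to-\infty$, direct integration gives
\[
\frac{\kappa}{\alpha^2}\to\frac{\beta_1}2\coth\frac{\beta_1}2,\qquad
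\frac\pi\alpha\to\frac{\beta_1}{1-e^{-\beta_1}} .
\]
The covariate thus divides the threshold by a factor between these two limits. The first exceeds one, and the ratio of the second to the first is $2/(1+e^{-\beta_1})<2$.

The theorems rest on three lemmas. The first two assume the hypotheses of Theorem \ref{upper} with $\kappa s=(1+\epsilon)\log\ell$.

\begin{lemma}\label{true}
The true community is plausible with probability tending to one, uniformly over backgrounds.
\end{lemma}

\begin{lemma}\label{pack}
For large $n$, the following hold for every adjacency matrix.
\begin{itemize}
\item[(i)] If $S,S'$ are plausible and $\nu(S\cap S')\ge\alpha^2\ell$, then $\nu(S'\setminus S)<\alpha^2\ell$.
\item[(ii)] A family of plausible sets whose pairwise intersections have $\nu<\alpha^2\ell$ has fewer than $2^{5/\eta^2}$ members.
\end{itemize}
\end{lemma}

\begin{lemma}\label{hide}
Assume \eqref{low}. For every $K\ge1$ and $\gamma>0$ there are $J$ and $M$ such that, for large $n$, the mass of $\tilde P$ is at most $2$ and $Q(\tilde\Lambda<1/2)\le\gamma$.
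\end{lemma}

All proofs are in the appendix.

\section{Discussion}

For a small community and bounded lists, leaving the background unspecified raises the required signal from order $\alpha^{-1}\log(1/\alpha)$ to order $\alpha^{-2}\log\log(1/\alpha)$. Theorem \ref{lower} applies to the robust pseudo-likelihood method of Zhao, Pan and Du (2018), with any data-driven initialization and any bounded number of reported solutions. Theorem \ref{upper} is a statement about information only. Its algorithm takes exponential time, and its $\alpha_0$ is far below the values met in applications.

We have not closed the constant-factor gap in \eqref{sandwich} for general covariates, nor determined the shortest list that works near the threshold. Our lower bound does not address backgrounds that are independent of $A_S$ given $S$. Several communities and unknown parameters also remain to be studied.

\appendix
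\section{Proof of Lemma \ref{true}}

Chebyshev's inequality gives (P1). Now condition on $S$. The other conditions involve only $A_S$, and all their residuals have mean zero.

For (P2), the sum over $V$ consists of independent edge terms bounded by $b^{-1/2}$, with total variance at most $nxy\,a/b$. Put $h_0=h(x)+h(y)\le2$. Bernstein's inequality bounds the probability of failure for one pair $(U,V)$ by
\[
2\exp\Big\{-n\,\frac{4xyh_0+\eta^2}{2xy+o(1)}\Big\}\le2e^{-n(h_0+\eta^2/4)} .
\]
There are at most $n^2$ pairs of sizes, and at most $e^{nh_0}$ pairs of sets for each. This proves (P2).

We treat (P3) and (P4) together, writing $C$ for absolute constants. Let $\Phi_m$ be the empirical distribution function of a standard normal vector $G\in\mathbb R^m$. The quantile coupling and the inequality $(x-y)^2\le2\big|x|x|-y|y|\big|$ give
\[
Ew(G)^2\le4\int|x|\,E|\Phi_m(x)-\Phi(x)|\,dx\le Cm^{-1/2}.
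\]
For $d\in\{1,m\}$ and $z=(z^1,\dots,z^d)\in\mathbb R^{md}$, put $F(z)=\{m\sum_lw(z^l)^2\}^{1/2}$. This function is bounded and $1$-Lipschitz.

Let $Z=\Sigma^{1/2}G$, where $G$ is now standard normal in $\mathbb R^{md}$ and $\|\Sigma-I\|_{\rm op}\le1/m$. Then
\[
EF(Z)^2\le2EF(G)^2+2E|Z-G|^2\le Cd\sqrt m .
\]
Gaussian concentration gives $Ee^{t\{F(Z)-EF(Z)\}}\le e^{t^2}$. Averaging over $t\sim N(0,1/4)$ yields $Ee^{\{F(Z)-EF(Z)\}^2/8}\le\sqrt2$, and so
\begin{equation}\label{mgf}
Ee^{F(Z)^2/16}\le\sqrt2\,e^{Cd\sqrt m}.
\end{equation}

Fix one instance of (P3), with $d=1$, or of (P4), with $d=m$. The residual vectors $R_v\in\mathbb R^{md}$ are independent, because $v\notin H$ and the test vectors are supported on $H$. The test vectors have entries bounded by $2/\alpha$. Hence $R_v$ is a sum of independent centered terms of size $O(b^{-1/2})$, and its covariance is the Gram matrix plus $o(1)$.

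By the Lindeberg theorem, \eqref{mgf} holds for $R_v$ with $2$ in place of $\sqrt2$ when $n$ is large. This is uniform over all instances, since any sequence of regular Gram matrices has a convergent subsequence. If there are at most $e^{cn}$ instances, Markov's inequality shows that with probability at least $1-(2/e)^n$ all of them satisfy
\[
\frac1n\sum_vF(R_v)^2\le16(c+1+Cd\sqrt m).
\]
There are at most $e^{Cn\log m}$ frames. An instance of (P3) depends on $U_l$ only through $U_l\cap S\cap H$, so we may take $c=mh(2\kappa)+C\log m$. Dividing by $m$ gives the bound $16h(2\kappa)+Cm^{-1/2}$. For (P4) we take $c=Cm$ and divide by $m^2$, obtaining $Cm^{-1/2}$. Since $m^{-1/2}\le\alpha^5$, both conditions hold for small $\alpha$. \qed

\section{Proof of Lemma \ref{pack}}

In this section $O(\cdot)$ and $o(\cdot)$ refer to $\alpha\to0$, with $\epsilon$ and $B$ fixed and $n$ sufficiently large.

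If (i) fails, choose $U\subset S\cap S'$ and $V\subset S'\setminus S$, each of size $xn=\lceil\alpha^2\ell n\rceil$. For $v\in V$ we have $R^S_v(1_U)-R^{S'}_v(1_U)=\sqrt s\,x$. Applying (P2) to both sets gives $\sqrt s\,x^2\le4x\sqrt{2h(x)}+2\eta$, so $sx=O(\ell)$. But $\kappa\le B\alpha^2$ implies $sx\ge\ell\log\ell/B$, a contradiction.

For (ii), suppose that such a family has exactly $2^{5/\eta^2}$ members.

\medskip\noindent\textsc{Step 1:} \emph{A subfamily that behaves like independent sets.}
We use an energy increment, in the manner of Frieze and Kannan (1999). Let $S$ be uniform in the current family and let $\bar q=E1_S$. Suppose that $E|\ip{1_S-\bar q}{g}|>\eta$ for some $g$ with $\|g\|\le1$. Split the family into equal halves at a median of $\ip{1_S}{g}$, and let $q_+$ and $q_-$ be their means.

Then $\ip{q_+-q_-}{g}/2$ is the mean absolute deviation about the median, which exceeds $\eta/2$. By the parallelogram law, one half has $\|q_\pm\|^2>\|\bar q\|^2+\eta^2/4$. We pass to that half. This happens at most $4/\eta^2$ times, so we end with a family $\mathcal F$ of at least $2^{1/\eta^2}$ sets. Round its mean $\bar q$ down to a vector $q$ of multiples of $\eta$. Then
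\begin{equation}\label{flat}
E|\ip{1_S-q}{g}|\le2\eta\qquad(\|g\|\le1).
\end{equation}
Also $\|q\|^2\le\alpha^2\ell+1/|\mathcal F|\le2\alpha^2\ell$, and $\ip qp\ge\kappa-2\eta$ by (P1).

\medskip\noindent\textsc{Step 2:} \emph{The frame.}
Let $G=\{u:q(u)\le\alpha\ell^2\}$. We have
\[
\ip{q1_{G^c}}{p}\le B\alpha\|q\|^2/(\alpha\ell^2)\le2B\kappa/\ell .
\]
Since $\|p\|^2\le\kappa+\eta$, the Cauchy--Schwarz inequality gives $\|q1_G\|^2\ge(1-o(1))\kappa$.

Order $G$ by increasing $q$. Let $H$ be the shortest initial segment with $\|q1_H\|^2\ge(1-\epsilon/4)\kappa$. Put $V=G\setminus H$ and $\theta=\max_Hq$. Then
\begin{equation}\label{V}
\|q1_V\|^2\ge\epsilon\kappa/5,\qquad \alpha/2\le\theta\le q(v)\le\alpha\ell^2\quad(v\in V).
\end{equation}
The pair $(H,q)$ is a frame. With $\rho=\tau/\sigma$ and $\mu=\sqrt s\,\sigma$,
\begin{equation}\label{mu}
1-\theta\le\rho^2\le1,\qquad(1+\epsilon/3)\log\ell\le\mu^2\le2\log\ell .
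\end{equation}

Draw $S_0,S_1,\dots,S_m,S'_1,\dots,S'_m$ independently and uniformly from $\mathcal F$. All expectations below refer to these draws. Write $\xi_j=\xi_{S_j}$ and $\xi'_l=\xi_{S'_l}$.

Consider the average over $[n]$ of a product of boundedly many factors, each equal to $1_H$, $q$, a sampled indicator, $\xi_j$ or $\xi'_l$. Its \emph{ideal value} is its expectation if the indicators were independent Bernoulli$(q)$ vectors. Expand the product multilinearly and apply \eqref{flat} to one indicator at a time. This shows that the expected absolute difference from the ideal value is $O(\eta)$. The ideal values we need are
\begin{itemize}
\item $\sigma^2I$ for the Gram matrix of $(1_{S_1}\xi'_l)_l$, and $\tau^2I$ for that of $(\xi_j\xi'_l)_{j,l}$;
\item $0$ for $\ip{1_{S_1}}{\xi'_l}$, and $\sigma^2$ for $\ip{1_{S'_1}}{q\xi'_1}$;
\item $\|q1_H\|^2\le\kappa$ for $\nu(S_1\cap S'_l\cap H)$.
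\end{itemize}
These are $O(m^4)$ quantities. With probability $1-O(m^{-3})$, their absolute errors sum to at most $m^{-3}$. On that event (P3) applies to $S_1$ with $U_l=S'_l$, and (P4) applies to $S_0$ with $U_j=S_j$ and $U'_l=S'_l$.

\medskip\noindent\textsc{Step 3:} \emph{Three views of the same block sums.}
For $v\in V$ put
\[
Z_{jl}(v)=\frac{Y_v(1_{S_j}\xi'_l)}\sigma,\qquad
N_j(v)=\frac{Y_v(\xi_j\xi'_1)}\tau,\qquad
D(v)=\frac{Y_v(q\xi'_1)}\sigma .
\]
By linearity,
\begin{equation}\label{split}
Z_{j1}(v)=\rho N_j(v)+D(v).
\end{equation}
On the event above, $Z_{1l}(v)$ differs from its residual with respect to $S_1$ by at most $\sqrt s\,m^{-3}/\sigma\le\alpha$. Since $w\le1$, condition (P3) gives
\begin{equation}\label{view1}
\frac1n\sum_{v\in V}Ew\big(Z_{11}(v),\dots,Z_{1m}(v)\big)^2=O(\kappa\ell).
\end{equation}

Next, $S_0$ is independent of the other draws, and $\pr(v\in S_0)\ge q(v)\ge\alpha/2$. The ideal value of $\ip{1_{S_0}}{\xi_j\xi'_l}$ is zero. Thus $N_j(v)$ differs from its residual with respect to $S_0$ by $O(\eta\sqrt s/\tau)$ in mean, which changes $Ew^2$ by at most $O(m\eta\sqrt s/\tau)=o(\alpha^4)$. Condition (P4) and symmetry in $l$ give
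\begin{equation}\label{view2}
\frac1n\sum_{v\in V}Ew\big(N_1(v),\dots,N_m(v)\big)^2=O(\alpha^3).
\end{equation}

Finally, write $S'=S'_1$. We have
\[
q\xi'_1=\int_0^\theta1_{S'\cap H\cap\{q>t\}}\,dt-\int_0^{\theta^2}1_{H\cap\{q^2>t\}}\,dt .
\]
For any $U\subset S'\cap V$, conditions (P1) and (P2) and identity \eqref{sym} therefore give
\[
\Big|\frac1n\sum_{v\in U}R^{S'}_v(q\xi'_1)\Big|
=O(\theta\alpha^{3/2}\ell^{1/2}+\theta^2\alpha^{1/2})=O(\alpha^{5/2}\ell^4).
\]
Apply this to the nodes with positive residuals and to those with negative residuals. For $v\in S'\cap V$ we have $\sigma D(v)=R^{S'}_v(q\xi'_1)+\sqrt s\ip{1_{S'}}{q\xi'_1}$, so
\[
\frac1n\sum_{v\in V}E\{1_{S'}(v)|D(v)-\mu|\}=O(\alpha^{3/2}\ell^4).
\]
Let $V'$ consist of the $v\in V$ with $\pr\{D(v)\ge\mu-1\}\ge q(v)/2$. Every other $v\in V$ contributes at least $q(v)/2$ to the last sum. By \eqref{V}, $\|q1_{V\setminus V'}\|^2=O(\alpha^{5/2}\ell^6)=o(\kappa)$, and hence
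\begin{equation}\label{view3}
\|q1_{V'}\|^2\ge\epsilon\kappa/6 .
\end{equation}

\medskip\noindent\textsc{Step 4:} \emph{The three views are incompatible.}
Let $f(z)=\min\{1,(|z|-2\mu)_+\}$. For a standard normal $Z$, put $\varphi(r,t)=Ef(rZ+t)^2$ and $\varphi_0=\varphi(1,0)$. The function $f$ is $1$-Lipschitz with values in $[0,1]$. Thus, for all $z\in\mathbb R^m$, $0\le r\le1$ and $t\in\mathbb R$,
\[
\Big|\Big\{\frac1m\sum_jf(rz_j+t)^2\Big\}^{1/2}-\varphi(r,t)^{1/2}\Big|\le w(z).
\]
By symmetry, $Ef(Z_{11})^2$ is the expectation both of $m^{-1}\sum_lf(Z_{1l})^2$ and of $m^{-1}\sum_jf(Z_{j1})^2$. Apply the last display to both averages, using \eqref{split} for the second. With $\Gamma_v=E\varphi(\rho,D(v))$, Minkowski's inequality, \eqref{view1} and \eqref{view2} give
\begin{equation}\label{small}
\frac1n\sum_{v\in V}\big(\sqrt{\Gamma_v}-\sqrt{\varphi_0}\big)^2=O(\kappa\ell).
\end{equation}

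The density of $\rho Z$ at $z$ is at least $1-\theta z^2$ times the standard normal density. Normal tail estimates then give
\begin{gather*}
\varphi_0-\theta e^{-2\mu^2+o(\mu^2)}\le\varphi(\rho,0)\le\varphi_0\le e^{-2\mu^2},\\
\varphi(\rho,\mu-1)\ge\pr(\rho Z\ge\mu+2)=e^{-\mu^2/2+o(\mu^2)} .
\end{gather*}
Since $f$ is even and nondecreasing in $|z|$, the function $\varphi(\rho,t)$ is nondecreasing in $|t|$. For $v\in V'$, using $q(v)\ge\theta$, we obtain
\[
\Gamma_v\ge\varphi(\rho,0)+\frac{q(v)}2\{\varphi(\rho,\mu-1)-\varphi(\rho,0)\}
\ge\varphi_0+q(v)e^{-\mu^2/2+o(\mu^2)} .
\]
Both terms on the right are at most $e^{-2\mu^2}$, because $q(v)\le\alpha\ell^2\le\ell^{-4}\le e^{-2\mu^2}$. Therefore $\sqrt{\Gamma_v}-\sqrt{\varphi_0}\ge q(v)e^{\mu^2/2+o(\mu^2)}$. By \eqref{mu} and \eqref{view3}, the left side of \eqref{small} is at least $\epsilon\kappa\ell^{1+\epsilon/4}/6$. This is a contradiction for small $\alpha$. \qed

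\section{Proof of Theorem \ref{upper}}

Lemma \ref{pack}(ii) bounds the length of the list by $2^{5m^{20}}\le\exp(\alpha^{-201})$. By Lemma \ref{true} we may assume that $S$ is plausible. By maximality, either $S$ is listed or some listed $\hat S$ has $\nu(\hat S\cap S)\ge\alpha^2\ell$. In the second case, Lemma \ref{pack}(i) bounds both $\nu(S\setminus\hat S)$ and $\nu(\hat S\setminus S)$ by $\alpha^2\ell$. In the first case take $\hat S=S$.

Every other listed set contains at most $2\alpha^2\ell n$ nodes of $S$. So, with probability tending to one, $\hat S$ contains at least three quarters of $S$ and each other listed set at most one quarter. Select the set that contains the most of the $k$ verified nodes. By Hoeffding's inequality, the selection fails with probability at most $\exp(\alpha^{-201}-k/8)+o(1)$. \qed

\section{Proof of Lemma \ref{hide}}

Steps 1 and 2 are a truncated second moment calculation with a sub-Gaussian bound, as in Perry et al.\ (2018). The approximation of a likelihood ratio by cycle statistics follows Janson (1995) and Banerjee (2018). Here it serves to cancel the likelihood ratio.

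Limits now refer to $n\to\infty$ with $K$ fixed. The pair $(T,S)$ has the same law under $P$ and $Q$. Since $\Psi$ is bounded, it suffices to condition on an arbitrary sequence of pairs with $N/n\to\alpha/\pi$ and $\big||S|/N-\pi\big|\le n^{-2/5}$. Hoeffding's inequality then gives $P(\mathcal T^c)\le\exp(-n^{1/4})$ for large $n$.

Call a pair $e=uv$ \emph{visible} if it lies in $T$ and touches $S$. Let $Q_e\in\{a/n,b/n\}$ be its link probability under $Q$. Put $\phi_u=(\phi_{u1},\dots,\phi_{uK})^\top$ and
\[
\chi_e=\frac{A_e-Q_e}{\sqrt{Q_e(1-Q_e)}},\qquad
\Delta_e=\frac{P_e-Q_e}{\sqrt{Q_e(1-Q_e)}}=\sqrt{\frac{\lambda_e}N}\,\phi_u^\top\phi_v .
\]
Here $\lambda_e$ takes one value inside $S$ and another on the remaining visible pairs, and both tend to $\lambda$. The $\omega$-marginal of $1_{\mathcal T}P$ has density
\[
\Lambda=E_\phi\Big\{1_{\mathcal T}\prod_{e\ \rm visible}(1+\Delta_e\chi_e)\Big\}
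\]
with respect to $Q$. Let primes denote an independent copy of the decoys. Then $E_Q\Lambda^2=G_n(1)$, where
\[
G_n(z)=E\Big\{1_{\mathcal T}1_{\mathcal T'}\prod_e(1+z\Delta_e\Delta'_e)\Big\}
=\sum_Fz^{|F|}\Big(E\,1_{\mathcal T}\prod_{e\in F}\Delta_e\Big)^2
\]
and $F$ runs over sets of visible pairs.

\medskip\noindent\textsc{Step 1:} \emph{$G_n(z)$ is bounded for some $z>1$.}
Put $\lambda_1=\log\{1+\frac12\log(1/\pi)\}$. By \eqref{low}, we can fix $z>1$ with $z\lambda<(1-\pi)\lambda_1$. For large $n$, all factors in $G_n(z)$ are positive, so their product is at most $\exp(z\sum_e\Delta_e\Delta'_e)$.

Let $\Omega=|S|^{-1}\sum_{u\in S}\phi_u\phi_u'^\top$ and $\zeta_v=\sqrt{\pi(1-\pi)}\,\phi_v$. On $\mathcal T\cap\mathcal T'$, the second moment matrices of $\phi_u$ and $\phi'_u$ over $S$ are $I+o(1)$. Hence $\|\Omega\|_{\rm op}\le1+o(1)$. Summing separately over the two kinds of visible pairs gives
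\begin{equation}\label{exponent}
z\sum_e\Delta_e\Delta'_e\le\lambda_1\pi^2N\|\Omega\|_F^2+\lambda_1\sum_{v\in T\setminus S}\zeta_v^\top\Omega^*\zeta'_v ,
\end{equation}
where $\Omega^*=c_n\Omega$ and $c_n\to z\lambda/\{(1-\pi)\lambda_1\}<1$. In particular, the rows $o_j$ of $\Omega^*$ have Euclidean norm at most $1$.

We keep this restriction and $\mathcal T'$, drop the rest of $\mathcal T$, and integrate over $\zeta_v$ for $v\in T\setminus S$. Let $\psi(t)=e^t-1-t\ge0$. Then $\log Ee^{t\zeta_{vj}}\le\pi\psi(t)$, and $\psi(\lambda_1t)\le t^2\psi(\lambda_1)$ for $|t|\le1$. On $\mathcal T'$, each value of $\zeta'_v$ occurs in $T\setminus S$ at most $N$ times its probability. So the logarithm of the integral of the exponential of the last term in \eqref{exponent} is at most
\begin{align*}
\pi\sum_{v,j}\psi(\lambda_1o_j\zeta'_v)
&\le\pi N\sum_j\big(Ee^{\lambda_1o_j\zeta'}-1\big)\\
&\le\pi N\sum_j\big(e^{\pi\psi(\lambda_1)|o_j|^2}-1\big)
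\le\tfrac32\pi^2N\psi(\lambda_1)\|\Omega\|_F^2 .
\end{align*}
Here $\zeta'$ is a fresh centered Bernoulli vector, and the last step uses $\pi\psi(\lambda_1)\le1/(2e)$. Since $\lambda_1+\psi(\lambda_1)=\frac12\log(1/\pi)$, we conclude that
\[
G_n(z)\le E\big[1_{\mathcal T'}\exp\{0.8\,\pi\log(1/\pi)\,|S|\,\|\Omega\|_F^2\}\big].
\]

The inequality of Kearns and Saul (1998), proved in Berend and Kontorovich (2013), states that
\[
\log Ee^{t\zeta_{uj}}\le\frac{(1-2\pi)t^2}{4\log\{(1-\pi)/\pi\}}\qquad(t\in\mathbb R),
\]
with the limiting value at $\pi=1/2$. Because $\log(1+x)/x$ decreases on $x>-1$, it implies $\log Ee^{t\phi_{uj}}\le t^2/\{4\pi\log(1/\pi)\}$.

Now $|S|\,\|\Omega\|_F^2=\sum_{j=1}^K|V_j|^2$, where $V_j=|S|^{-1/2}\sum_{u\in S}\phi_{uj}\phi'_u$. Given $\phi'\in\mathcal T'$, these vectors are independent and
\[
\log Ee^{t^\top V_j}\le\frac{1.1|t|^2}{4\pi\log(1/\pi)}\qquad(t\in\mathbb R^K).
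\]
Use $e^{c|V|^2}=Ee^{\sqrt{2c}\,G^\top V}$, with $G$ standard normal in $\mathbb R^K$. This gives $G_n(z)\le(Ee^{0.44|G|^2})^K\le3^{K^2}$.

\medskip\noindent\textsc{Step 2:} \emph{The limit of the second moment.}
The number of cycles of length $r$ made of visible pairs is $(v_r+o(1))N^r$, where $0<v_r<1/(2r)$ depends only on $r$ and $\pi$.

Fix $i$. Removing $1_{\mathcal T}$ changes the coefficient of $z^i$ in $G_n$ by $o(1)$. After this removal, a set $F$ with a node of degree one contributes zero. The other sets with $i$ edges and $j$ nodes contribute $O(N^{j-i})$ in total. For them $j\le i$, with equality only for unions of node-disjoint cycles. For a cycle $c$ of length $r$, the identity $E\phi_u\phi_u^\top=I_K$ gives $E\prod_{e\in c}\Delta_e=(t_r+o(1))N^{-r/2}$.

Hence $G_n$ converges coefficientwise to $\exp(\sum_{r\ge3}t_r^2v_rz^r)$. Its coefficients are nonnegative, and Step 1 bounds their tails geometrically. Therefore
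\begin{equation}\label{second}
E_Q\Lambda^2\to e^{\Sigma},\qquad\Sigma=\sum_{r\ge3}t_r^2v_r<\infty .
\end{equation}

\medskip\noindent\textsc{Step 3:} \emph{Cycle statistics.}
We need the following fact. Take a multigraph on $N$ nodes with at most two edges per pair. Give its edges independent weights of mean zero and variance one, bounded by $\epsilon_N\sqrt N$ with $\epsilon_N\to0$. Consider finitely many disjoint families of cycles, each with a fixed length $r\ge3$ and size $(v+o(1))N^r$. Then the sums of the products of weights over these families, divided by $N^{r/2}$, converge jointly to independent $N(0,v)$ variables.

To prove this, expand a mixed moment of total cycle length $t$. A term vanishes unless each of its edges is used at least twice. Terms with $i$ distinct edges and $j$ nodes contribute $O(N^{j-i}\epsilon_N^{t-2i})$, and $j\le i$. Only $j=i=t/2$ survives, which means node-disjoint cycles, each used twice. These terms give exactly the Gaussian moments. The fact applies to $\chi$ under $Q$ and to $\chi^*$ under $P(\cdot\mid\phi)$, since both are $O(\sqrt{n/b})$.

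For $3\le r\le J$, let $W_r=N^{-r/2}\sum_c\prod_{e\in c}\chi_e$, summed over visible cycles of length $r$. Under $Q$, the vector $W$ converges to a vector $Z$ with independent $N(0,v_r)$ entries.

Now work under $P$, conditionally on any sequence $\phi\in\mathcal T$. Write $C_r=C_r^0+C_r^1$, where $C_r^0$ collects the visible cycles. Substitute $\chi_e=(1+o(1))\chi^*_e+\Delta_e$ in $W_r$, and consider three kinds of terms.
\begin{itemize}
\item The terms of degree $r$ in $\chi^*$ sum to $C_r^0+o_P(1)$.
\item A term of degree $0<i<r$ is indexed by a forest with $j\ge i+1$ nodes. Its total coefficient is $O(N^{i/2-j})$, so all these terms together have variance $O(1/N)$.
\item The constant term tends to $t_rv_r$. Indeed, fix which positions of the cycle lie in $S$. Up to repeated nodes, the average of $\prod\phi_u^\top\phi_v$ is the trace of a product of second moment matrices over $S$ or $T\setminus S$. Each of these is $I_K+o(1)$.
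\end{itemize}
Thus
\begin{equation}\label{shift}
W_r=C_r^0+t_rv_r+o_P(1).
\end{equation}
So the limit of $W$ under $P$ has the following density with respect to the law of $Z$:
\[
\Lambda_J(x)=\exp\Big\{\sum_{r=3}^J(t_rx_r-t_r^2v_r/2)\Big\}.
\]

\medskip\noindent\textsc{Step 4:} \emph{The weight cancels the likelihood ratio.}
Under $P$, the $C_r$ converge to independent $N(0,1/(2r))$ variables. Hence the mass of $\tilde P$ is at most $1+o(1)$.

Let $g(x)=E\Psi\big((x_r-t_rv_r+Z'_r)_r\big)$, with independent $Z'_r\sim N(0,1/(2r)-v_r)$. This function is bounded and continuous, and it increases to $1/\Lambda_J(x)$ as $M\to\infty$.

Given $(\phi,A_S)$, draw the remaining links twice independently, and let $C$ and $C'$ be the resulting cycle statistics. The fact in Step 3 and \eqref{shift} give
\[
E_P\big[\{\Psi(C)-g(W)\}\{\Psi(C')-g(W)\}\mid\phi\big]\to0
\]
uniformly on $\mathcal T$. The left side is the conditional mean square of $E_P\{\Psi(C)\mid\phi,A_S\}-g(W)$. It follows that
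\begin{equation}\label{cancel}
E_Q|\tilde\Lambda-\Lambda g(W)|\le E_P\,1_{\mathcal T}\big|E_P\{\Psi(C)\mid\phi,A_S\}-g(W)\big|\to0 .
\end{equation}

Put $\Lambda_{J,M}=\min(\Lambda_J,M)$. By \eqref{second} and Step 3,
\begin{equation}\label{approx}
E_Q\{\Lambda-\Lambda_{J,M}(W)\}^2\to e^\Sigma-2E\{\Lambda_J(Z)\Lambda_{J,M}(Z)\}+E\Lambda_{J,M}(Z)^2 .
\end{equation}
As $M\to\infty$, the right side tends to $e^\Sigma-\exp(\sum_{r\le J}t_r^2v_r)$, which tends to zero as $J\to\infty$.

Since $\Sigma<\infty$, there is $c>0$ with $\pr\{\Lambda_J(Z)\le c\}\le\gamma/4$ for every $J$. Choose $J$ and then $M$ so that the limit in \eqref{approx} is less than $\gamma c^2/400$ and $\pr\{\Lambda_{J,M}(Z)g(Z)\le0.9\}\le\gamma/4$. With $Q$-probability at least $1-3\gamma/4-o(1)$, we then have
\[
g(W)\le1/c,\qquad|\Lambda-\Lambda_{J,M}(W)|\le c/10,\qquad\Lambda_{J,M}(W)g(W)>0.9 .
\]
These inequalities imply $\Lambda g(W)>0.8$, and \eqref{cancel} completes the proof. \qed

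\section{Proof of Theorem \ref{lower}}

Fix $K$, apply Lemma \ref{hide} with $\gamma=1/K$, and use the decoy background. Let $\mathcal E$ be the event in the theorem. Extend $\tilde P$ by drawing the verified nodes and the randomness of the procedure. Whenever $\tilde\Lambda(\omega)>0$, the background and $\tilde P$ have the same conditional law given $\omega$. Hence
\[
\pr(\mathcal E)\le Q(\tilde\Lambda<1/2)+2\tilde P(\mathcal E).
\]

On $\mathcal T$, the Gram matrix of the vectors $1_{S_j}-\pi1_T$ is $(N/n)\{\pi(1-\pi)I+o(1)\}$. Its norm is at most one for large $n$, so every set $U$ satisfies
\[
\sum_{j=0}^K\ip{1_U}{1_{S_j}-\pi1_T}^2\le1 .
\]
Thus $|U\cap S_j|>\pi|U|+\delta n$ holds for at most $\delta^{-2}$ indices $j$.

Suppose first that the $k$ nodes given to the procedure are drawn uniformly from $[n]$. By the symmetry of $\tilde P$, the event $\mathcal E$ then has mass at most $2L\delta^{-2}/K$. On $\mathcal T$ we have $|S|\ge\alpha n/3$, so drawing the nodes from $S$ multiplies this bound by at most $(3/\alpha)^k$. Therefore
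\[
\pr(\mathcal E)\le\frac{1+4L\delta^{-2}(3/\alpha)^k}{K}
\]
for all $n\ge n_K$, where $n_K$ does not depend on $L$, $k$, $\delta$ or the procedure. Letting $K\to\infty$ slowly enough that $n\ge n_K$ gives the required background. \qed

\end{document}
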